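\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Poi}{\mathsf{Poi}}
\newcommand{\thresh}{\mathsf{T}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Node Differentially Private Densest Subgraph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The densest subgraph problem asks for a set of vertices that spans as many edges per vertex as possible. Farhadi, Hajiaghayi, and Shi showed how to report a dense set while hiding any single edge, and asked whether one can also hide all the edges of an individual, as node differential privacy requires.

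We answer this question with upper and lower bounds that match up to polylogarithmic factors. Fix a non-integer approximation ratio $\alpha>1$, let $\delta\le 1/n$ be inverse polynomial, and let $\epsilon$ be at most polylogarithmic. The optimal additive error under $(\epsilon,\delta)$-node privacy is
\[
\widetilde\Theta\bigl(ne^{-\epsilon}+n^{1/(\lfloor\alpha\rfloor+1)}\bigr).
\]
The first term is the cost of hiding whether an individual is itself in the reported set. It disappears under joint node privacy, which exempts that one bit, and there the optimal error is $\widetilde\Theta(n^{1/(\lfloor\alpha\rfloor+1)})$ already for constant $\epsilon$. The error thus drops by a polynomial factor whenever the ratio passes an integer, whereas under edge privacy it has the same order for all constant ratios. The best ratio compatible with polylogarithmic additive error is $\Theta(\log n/\log\log n)$.

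Our algorithms report the vertex set, make no assumption on the graph, and run in quasilinear time. We also show that $\delta>0$ is necessary: under pure joint node privacy with constant $\epsilon$, every constant ratio forces additive error $\Omega(n)$.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and $m$ edges. The {\it density} of $S\subseteq V$ is $d_G(S)=|E(S)|/|S|$, where $E(S)$ consists of the edges inside $S$. The {\it densest subgraph problem} (DSP) is to find a set of maximum density, and we write $\opt$ for this maximum. DSP is a basic primitive for finding communities in networks. It can be solved exactly by flows~\cite{Gol84}, and within a factor of $2$ in linear time~\cite{Cha00}.

The networks of interest often describe people. For this reason Farhadi, Hajiaghayi, and Shi~\cite{FHS22} and Nguyen and Vullikanti~\cite{NV21} studied DSP under differential privacy (DP)~\cite{DMNS06}. They used {\it edge} privacy, as did the work that followed, and the optimal additive error in that model is now known to be $\Theta(\log n/\epsilon)$~\cite{DKLV25,FZ26}. Edge privacy hides one friendship, but promises little about a person who has hundreds. {\it Node} privacy~\cite{BBDS13,KNRS13} protects all of a person's edges together, and Farhadi et al.\ left open whether DSP can be solved accurately in this stronger model. We take up their question.

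\begin{tcolorbox}
{\it How dense a subgraph can we report while protecting the entire neighborhood of every vertex?}
\end{tcolorbox}

We first recall the definitions. Two random variables $X,X'$ are {\it $(\epsilon,\delta)$-close} if $\Pr[X\in U]\le e^\epsilon\Pr[X'\in U]+\delta$ for every event $U$, and likewise with $X$ and $X'$ exchanged. The vertex set $V$ is public. Two graphs on $V$ are {\it $v$-neighbors} if they differ only in edges incident to $v$. As in~\cite{FHS22}, an algorithm outputs a set $S^*$ and an estimate $d^*$ of its density.

\begin{definition}[Edge, node, and joint node privacy]
An algorithm is
\begin{itemize}
\item {\it $(\epsilon,\delta)$-edge-DP} if its outputs on any two graphs that differ in one edge are $(\epsilon,\delta)$-close;
\item {\it $(\epsilon,\delta)$-node-DP} if, for every $v$, its outputs on any two $v$-neighbors are $(\epsilon,\delta)$-close;
\item {\it $(\epsilon,\delta)$-jointly node-DP} if, for every $v$, the pairs $(S^*\setminus\{v\},d^*)$ that it produces on any two $v$-neighbors are $(\epsilon,\delta)$-close.
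\end{itemize}
\end{definition}

The last notion is the joint differential privacy of Kearns, Pai, Roth, and Ullman~\cite{KPRU14}, applied to vertices. Suppose that each person is told whether they belong to $S^*$. Then the messages sent to everyone else, taken together, reveal almost nothing about the neighborhood of $v$. Node-DP implies joint node-DP.

The optimal {\it value} is easy to release in all three models, because rewiring a vertex changes it by at most $1$. The difficulty lies in the set. A single vertex may influence the standing of all the others, and the vertices of very high degree may be exactly the ones that make a subgraph dense. Appendix~\ref{sec:naive} explains why group privacy and plain degree truncation do not help.

\subsection{Our Results and Contributions}

We determine the trade-off between approximation ratio and additive error under both kinds of node privacy. Following~\cite{FHS22}, an output is an {\it $(\alpha,\beta)$-approximation} if
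\[
d_G(S^*)\ge \opt/\alpha-\beta\qquad\text{and}\qquad |d^*-d_G(S^*)|\le\beta .
\]
Throughout, $n\ge3$, $k\ge1$ is an integer, and $\eta\in(0,1]$. All parameters may depend on $n$.

\begin{theorem}[Node-private approximation of densest subgraph]\label{thm:ub}
Let $\delta,\sigma\in(0,1)$ and $P:=\lceil 1000k^2\eta^{-1}\ln\frac{n}{\delta\sigma}\rceil$. There are algorithms with running time $(n+m)\cdot\poly(P)$ and the following guarantees.
\begin{enumerate}
\item[(a)] For $\epsilon\in(0,1]$, the algorithm is both $(\epsilon,\delta)$-jointly node-DP and $(\epsilon,\delta)$-edge-DP. With probability at least $1-\sigma$ it outputs a $(k+\eta,\beta)$-approximation, where
\[
\beta=2P^{24}\,(n/\epsilon^{2k})^{1/(k+1)}.
\]
\item[(b)] For $\epsilon>0$, the algorithm is $(\epsilon,\delta)$-node-DP. With probability at least $1-\sigma$ it outputs a $(k+\eta,\beta)$-approximation, where $\beta=O(ne^{-\epsilon}+P^{24}n^{1/(k+1)})$.
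\end{enumerate}
\end{theorem}

The next theorem shows that relaxing the ratio from $k+\eta$ all the way to $k+1-\eta$ gains essentially nothing. It places no restriction on running time.

\begin{theorem}[Lower bounds on the additive error]\label{thm:lb}
Let $\epsilon>0$, $0\le\delta\le1/n$, and $\gamma:=\eta/(1000(k+1)^2)$. Consider an algorithm that, on every $n$-vertex graph, outputs a $(k+1-\eta,\beta)$-approximation with probability at least $1/2$. In each of the following cases we have $\beta\ge\beta_0$, provided that $\beta_0\ge\gamma^{-2}\log_2n$.
\begin{enumerate}
\item[(a)] The algorithm is $(\epsilon,\delta)$-jointly node-DP, and $\beta_0:=\gamma^7(n/\lambda^{2k})^{1/(k+1)}$ is at least $\lambda^{-2}$. Here $\lambda:=\epsilon$ if $\epsilon\le1$, and $\lambda:=\sqrt{\epsilon+\ln n}$ otherwise.
\item[(b)] The algorithm is $(\epsilon,0)$-jointly node-DP, and $\beta_0:=n\cdot(\gamma^{10}/(1+\epsilon))^k$.
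\item[(c)] The algorithm is $(\epsilon,\delta)$-node-DP, and $\beta_0:=ne^{-\epsilon}/(1000(k+1)^2)$.
\end{enumerate}
\end{theorem}

\begin{corollary}[The optimal trade-off]\label{cor:tight}
Let $\delta=n^{-c}$ for a constant $c\ge1$, and require success probability $2/3$. Fix a non-integer $\alpha>1$ and let $k=\lfloor\alpha\rfloor$. Up to polylogarithmic factors, the optimal additive error at ratio $\alpha$ is
\[
\begin{array}{ll}
(n/\epsilon^{2k})^{1/(k+1)} & \text{under joint node-DP, for } n^{-0.49}\le\epsilon\le1;\\[3pt]
ne^{-\epsilon}+n^{1/(k+1)} & \text{under node-DP, for } 0<\epsilon\le\poly\log n.
\end{array}
\]
Moreover, the best ratio achievable with additive error $\poly\log n$ is $\Theta(\log n/\log\log n)$, both under joint node-DP with constant $\epsilon$ and under node-DP with $\epsilon=\ln n$.
\end{corollary}

For example, under joint node-DP with constant $\epsilon$, the optimal error is about $n^{1/2}$ at ratios $1.01$ and $1.99$, about $n^{1/3}$ at ratios $2.01$ and $2.99$, and about $n^{1/4}$ at ratio $3.01$. Under edge privacy it is $\Theta(\log n)$ at all of these ratios.

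We do not determine the optimal error when $\alpha$ is exactly an integer. We have also made no attempt to optimize the power of $P$, so the upper bounds should be read as asymptotic results.

\subsection{Technical Highlight}\label{sec:roadmap}

This overview is informal. We take $\epsilon=1$ and ignore logarithmic factors.

\paragraph{Background on Charikar's linear program.}
Give each vertex a mass $x_u\ge0$, let an edge $uv$ earn $\min(x_u,x_v)$, and charge a {\it price} $\mu$ per unit of mass. Charikar's analysis~\cite{Cha00} shows that a profit is possible exactly when $\mu<\opt$, and that a profitable $x$ has a level set of density above $\mu$.

\paragraph{Warmup idea: a budget on influence.}
If a vertex has $D$ neighbors that matter to the output, then removing its edges moves their degrees by $\sqrt D$ in Euclidean norm. We can tolerate noise of size $\opt$ in a degree, so we can afford $D\approx\opt^2$. This suggests a ratio close to $1$ when $\opt\gg\sqrt n$. For smaller $\opt$, we read $x_u$ as the rate at which $u$ is {\it sampled} for release. A neighbor that is rarely sampled uses little of the budget, so it is enough to cap the earnings around each vertex at $D$. We enforce the cap by a toll $y_u$ on each vertex, and we regularize masses and tolls so that their equilibrium is stable. The masses then move very little in Hellinger distance, which is what private sampling needs.

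\paragraph{Keeping the hubs.}
Sampling creates a new problem: if both endpoints of an edge are sampled at a low rate, the edge is lost. Call a vertex a {\it hub} if its edges earn much more than $\opt$. There are far fewer hubs than sampled vertices, so we can include all the hubs at almost no cost. An edge that touches a hub then survives whenever its other endpoint is sampled. We are done if these edges earn $\opt/k$ per unit of mass. We are also done if some mass reaches $1$, because a dense level set is then visible through the noise.

\paragraph{Lowering the price.}
Suppose that neither happens, and discard the edges at the hubs. What remains is profitable at the price $\mu-\opt/k$. It uses only about $\opt$ units of each budget $D\approx\opt^2$, so we can scale it up by a factor of $\opt$. We deduce that the equilibrium at the lower price has $\opt$ times more total mass. The total mass is at least $\opt^2$ at a price just below $\opt$, so it is at least $\opt^{k+1}$ at the price $\opt/k$. If $\opt^{k+1}\gg n$, then some mass exceeds $1$. Hence one of these $k$ prices succeeds.

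\paragraph{Proof techniques for the lower bound.}
The hard graph has $k+1$ layers of hubs, of sizes about $\rho,\rho^2,\ldots,\rho^{k+1}$, and many leaves. A few hidden leaves have about $\rho$ neighbors in every layer, so $\opt\approx(k+1)\rho$. Suppose that the output contains $t$ leaves. A layer with many more than $t$ hubs is useless, because these leaves share few neighbors in it. A layer with far fewer than $t/\rho$ hubs is also useless, because picking $t$ leaves that are well connected to it would expose its hubs to a fingerprinting attack. This leaves one layer, and density about $\rho$.

\subsection{Additional Related Work}

\paragraph{Edge-private densest subgraph.}
Farhadi et al.~\cite{FHS22} gave a linear-time pure-DP $2$-approximation with polylogarithmic additive error, and Nguyen and Vullikanti~\cite{NV21} obtained ratio $2$ under approximate DP. Dhulipala et al.~\cite{DLR22} reached ratio $1+\eta$, and Dinitz et al.~\cite{DKLV25} removed the multiplicative loss under approximate DP. Fan and Zou~\cite{FZ26} obtained additive error $O(\log n/\epsilon)$ under pure DP, with a matching lower bound for every constant ratio. We are not aware of earlier bounds for reporting a densest subgraph under node privacy.

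\paragraph{Closely related work.}
Node-private community recovery has recently been studied in stochastic block models~\cite{KZ26,MDFL26,MKLZ26}. There a budget $\epsilon=\Omega(\log n)$ is needed for polynomially small error, and our term $ne^{-\epsilon}$ reflects the same obstacle. The accuracy guarantees in those works concern random graphs with concentrated degrees, while our second term comes from graphs whose degrees span many scales. Node-private algorithms commonly control degrees through Lipschitz extensions or projections~\cite{BBDS13,KNRS13,RS16}; see Aden-Ali et al.~\cite{ASSSU26} for recent projections. These tools are designed to be accurate when the input nearly obeys the degree bound. The degrees in a densest subgraph can be far above any bound that we can afford.

\paragraph{Sources of our techniques.}
Our cap on weighted degrees is modeled on the flow-based extensions of~\cite{KNRS13,RS16}, and bounding sensitivity through strong convexity goes back to~\cite{CMS11}; see also~\cite{RS16}. Our solver takes conditional gradient steps~\cite{FW56}. The hard graph follows the layered construction of Pyber, R\"odl, and Szemer\'edi~\cite{PRS95} for graphs without regular subgraphs. Within one layer we use the fingerprinting method~\cite{BUV14} with the Beta prior of Steinke and Ullman~\cite{SU17}. The proof of Theorem~\ref{thm:lb}(c) hides one vertex of a planted clique, as in~\cite{FZ26}.

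\section{Preliminaries}

\subsection{Densest Subgraph}

We set $d_G(\emptyset):=0$.

\begin{fact}\label{fct:one}
For every set $S$ and vertex $v$, we have $|d_G(S)-d_G(S\setminus\{v\})|\le1$.
\end{fact}

Indeed, if $v\in S$ has $j$ neighbors in $S$, the difference is $(j-d_G(S\setminus\{v\}))/|S|$, and both terms of the numerator lie in $[0,|S|]$.

The {\it degeneracy} $\kappa(G)$ is the largest minimum degree of a subgraph of $G$. It is computed in linear time by peeling, and $\opt\le\kappa(G)\le2\opt$~\cite{Cha00}. Deleting all edges at one vertex lowers it by $0$ or $1$, so its values on two $v$-neighbors differ by at most $1$.

\subsection{Mathematical Tools}

We write $\Lap(b)$ for the Laplace distribution of scale $b$, and $\Poi(b)$ for the Poisson distribution of mean $b$. We use the Laplace mechanism~\cite{DMNS06}, the exponential mechanism~\cite{MT07}, and basic adaptive composition, under which the parameters $\epsilon$ and $\delta$ add~\cite{DR14}.

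\begin{fact}[Chernoff bounds]\label{fct:chernoff}
Let $Z$ be Poisson, or a sum of independent $[0,1]$-valued variables. For $t>0$,
\[
\Pr[Z\ge\E Z+t]\le e^{-t^2/(2\E Z+t)},\qquad \Pr[Z\le\E Z-t]\le e^{-t^2/(2\E Z)}.
\]
Also, $\Pr[Z\ge t]\le2^{-t}$ if $t\ge6\E Z$.
\end{fact}

For positive vectors $\pi,\pi'$, let $H(\pi,\pi'):=\sum_i(\sqrt{\pi_i}-\sqrt{\pi'_i})^2$. The Hellinger distance $\sqrt H$ is a metric. By the triangle inequality in $\ell_2$, merging coordinates does not increase it:
\begin{equation}\label{eq:merge}
H\Bigl(\sum_i\pi_i,\sum_i\pi'_i\Bigr)\le H(\pi,\pi').
\end{equation}
For positive numbers $b,b'$ and $t=\ln(b/b')$, we have
\begin{equation}\label{eq:hell}
\min(b,b')\,t^2\le4H(b,b')\le(b-b')\,t\le\max(b,b')\,t^2 .
\end{equation}
The middle inequality is Cauchy--Schwarz applied to $\int_{b'}^b\xi^{-1/2}d\xi$. The other two follow from the mean value theorem.

\subsection{Building Block: Private Poisson Sampling}

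Until Appendix~\ref{sec:lb}, we let $\epsilon\in(0,1]$ unless stated otherwise, and $P$ is as in Theorem~\ref{thm:ub}.

\begin{lemma}[Poisson mechanism]\label{lem:poisson}
Suppose that $H(\pi,\pi')\le\epsilon^2/P^2$ and $\|\ln\pi-\ln\pi'\|_\infty\le\epsilon/P$. Then vectors of independent Poisson variables with means $\pi$ and $\pi'$ are $(\epsilon/4,\delta/2)$-close.
\end{lemma}

\begin{proof}
Let $t_i=\ln(\pi_i/\pi_i')$, $\xi=P/\epsilon$, and $N_i\sim\Poi(\pi_i)$. The log-likelihood ratio at $N$ is $\Lambda=\sum_i(N_it_i-\pi_i+\pi'_i)$. Using $e^t\le1+t+t^2$ for $|t|\le1$, and then \eqref{eq:hell},
\[
\ln\E e^{\xi\Lambda}=\sum_i\pi_i\bigl(e^{\xi t_i}-1+\xi(e^{-t_i}-1)\bigr)\le2\xi^2\sum_i\pi_it_i^2\le16\xi^2H(\pi,\pi')\le16 .
\]
Hence $\Pr[\Lambda>\epsilon/4]\le e^{16-P/4}\le\delta/2$. The same holds with $\pi$ and $\pi'$ exchanged.
\end{proof}

\section{A Jointly Node-Private Scheme}

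\subsection{Detailed Construction}\label{sec:alg}

We first give an algorithm that uses exact solutions of a convex--concave problem. Section~\ref{sec:fast} replaces them by approximations that can be computed in quasilinear time.

\paragraph{Parameters.}
Let $\thresh:=P^{24}(n/\epsilon^{2k})^{1/(k+1)}$. The algorithm draws a noisy degeneracy $r$, and does real work only if $\thresh\le r\le2n$. In that case it sets
\[
s:=P^3,\qquad \tau:=r/P^3,\qquad D:=\epsilon^2r^2/P^{17},
\]
and it considers the {\it prices} $\mu\in\{r/P,2r/P,\ldots,r\}$. Since $\thresh=P^{24}n(n\epsilon^2)^{-k/(k+1)}$, the inequality $\thresh\le2n$ forces $n\epsilon^2\ge1$. Therefore
\begin{equation}\label{eq:par}
\epsilon^2r\ge P^{24}\qquad\text{and}\qquad P^7r\le D\le e^P .
\end{equation}

\paragraph{A smooth minimum.}
For $b,b'>0$ let $a(b,b'):=(b^{-s}+b'^{-s})^{-1/s}$, and let $a$ be $0$ if either argument is $0$. This is a multiple of a power mean with negative exponent. It is concave, nondecreasing, and homogeneous of degree one, and
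\[
(1-P^{-3})\min(b,b')\le a(b,b')\le\min(b,b').
\]
Its derivative in $b$ is $\theta(\ln b'-\ln b)$, where $\theta(t):=(1+e^{-st})^{-1-1/s}$. Directly from this formula,
\begin{equation}\label{eq:theta}
\theta(t)+\theta(-t)\le1,\qquad 0<\theta(t)\le e^{st},\qquad 0<\theta'(t)\le(s+1)\theta(t).
\end{equation}

\paragraph{Masses and tolls.}
Fix a price $\mu$. For masses $x\in\R_{\ge0}^V$ and tolls $y\in\R^V$, define
\begin{align*}
w_{uv}&:=e^{-y_u-y_v}a(x_u,x_v)\quad(uv\in E),\qquad\qquad F(x,y):=\sum_{e\in E}w_e,\\
L(x,y)&:=F(x,y)-\sum_ux_u(\mu+\tau\ln x_u-\tau)+\frac D2\|y\|_2^2 .
\end{align*}
The function $F$ is concave in $x$ and convex in $y$. We write $w(E')$ for $\sum_{e\in E'}w_e$. For $x>0$, put $z_u:=\ln x_u$. The {\it load} and the {\it weighted degree} of $u$ are
\[
\ell_u:=\frac{\partial F}{\partial x_u}=\sum_{v:uv\in E}e^{-y_u-y_v}\theta(z_v-z_u),\qquad W_u:=-\frac{\partial F}{\partial y_u}=\sum_{e\ni u}w_e .
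\]
For $u\in e$, let $p_{e,u}:=\partial\ln w_e/\partial z_u>0$. By homogeneity, the two values $p_{e,u}$ of an edge sum to $1$. Consequently
\begin{equation}\label{eq:euler}
x_u\ell_u=\sum_{e\ni u}p_{e,u}w_e\le W_u\qquad\text{and}\qquad\sum_ux_u\ell_u=w(E).
\end{equation}

For fixed $y$, the function $L(\cdot,y)$ is strictly concave and tends to $-\infty$ at infinity, so it has a unique maximizer $x(y)$. This maximizer is positive, because $-x_u\ln x_u$ has infinite slope at $0$. It satisfies
\begin{equation}\label{eq:x}
\ell_u=\mu+\tau z_u\qquad\text{for all }u .
\end{equation}
The Hessian in $x$ is negative definite, so $x(y)$ is smooth by the implicit function theorem. The function $\Phi(y):=L(x(y),y)$ is a maximum of $D$-strongly convex functions, and its gradient is $Dy-W$. It therefore has a unique minimizer, at which
\begin{equation}\label{eq:y}
W_u=Dy_u\qquad\text{for all }u .
\end{equation}
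We call this $y$, together with $x=x(y)$, the {\it equilibrium} at price $\mu$.

\begin{tcolorbox}[title={Algorithm 1: Jointly Node-Private Densest Subgraph}]
\begin{enumerate}
\item Let $r:=\kappa(G)+\Lap(4/\epsilon)$. If $r\notin[\thresh,2n]$, set $S^*:=V$ and go to Step 4.
\item For each price $\mu\in\{r/P,2r/P,\ldots,r\}$:
\begin{enumerate}
\item Compute the equilibrium at price $\mu$, and let $q_u:=x_u+W_u/r$.
\item For every $u$, independently draw
\[
N_u^0\sim\Poi(x_u/P),\qquad N_u^1\sim\Poi(P^6x_u),\qquad N_u^2\sim\Poi(q_u).
\]
\item Append to a list the {\it level candidates} $\{u:N_u^1\ge j\}$ for $j=1,\ldots,P^6$, and the {\it hub candidate} $\{u:N_u^0\ge1\text{ or }N_u^2\ge P^2\}$.
\end{enumerate}
\item Choose an entry $S^*$ of the list with probability proportional to $\exp(\epsilon\, d_G(S^*)/16)$.
\item Return $S^*$ and $d^*:=d_G(S^*)+\Lap(8/\epsilon)$.
\end{enumerate}
\end{tcolorbox}

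\subsection{Differential Privacy and Utility Guarantees}

The following two theorems are proved in Appendix~\ref{sec:proofs}.

\begin{theorem}[Privacy of the output]\label{thm:dp}
Algorithm 1 is $(\epsilon,\delta/2)$-jointly node-DP and $(\epsilon,\delta/2)$-edge-DP.
\end{theorem}

\begin{theorem}[Utility]\label{thm:util}
With probability at least $1-\sigma/2$, Algorithm 1 outputs a $(k+\eta,2\thresh)$-approximation.
\end{theorem}

\section{A Quasilinear-Time Algorithm}\label{sec:fast}

We count real arithmetic, $\exp$, $\ln$, and a draw from a Laplace or Poisson distribution as unit-time operations. Every step of Algorithm 1 other than Step 2(a) then takes time $(n+m)\cdot\poly(P)$. We replace Step 2(a) by two nested loops of local updates.

\begin{tcolorbox}[title={Algorithm 2: Approximate Equilibrium at Price $\mu$}]
Start from $y=0$ and repeat $\poly(P)$ times:
\begin{enumerate}
\item Start from $z=0$ and repeat $\poly(P)$ times: simultaneously replace every $z_u$ by the solution $t$, found by bisection, of
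\[
\mu+\tau t=\sum_{v:uv\in E}e^{-y_u-y_v}\theta(z_v-t).
\]
\item Compute $W$ from $(z,y)$, and set $y_u:=(1-P^{-6})y_u+P^{-6}\min(W_u/D,P)$ for all $u$.
\end{enumerate}
Run Step 1 once more, and return $(e^z,y)$.
\end{tcolorbox}

\begin{theorem}[Quasilinear-time variant]\label{thm:fast}
With Algorithm 2 computing the equilibria, Algorithm 1 runs in time $(n+m)\cdot\poly(P)$. On every graph, its output distribution changes by at most $\delta\sigma/10$ in total variation.
\end{theorem}

The proof is in Appendix~\ref{sec:fastproof}. Our upper bounds now follow.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Part (a) follows from Theorems~\ref{thm:dp}, \ref{thm:util}, and~\ref{thm:fast}, since $\delta/2+(1+e^\epsilon)\delta\sigma/10\le\delta$.

For part (b), if $\epsilon<2$ we output $(V,0)$, whose error is at most $n=O(ne^{-\epsilon})$. Otherwise we run part (a) with privacy parameters $(1,\delta)$ and failure probability $\sigma/2$. We then flip the membership of each vertex independently with probability $\phi:=e^{1-\epsilon}<1/2$. With probability $1-\sigma/2$ there are $O(n\phi+\log(2/\sigma))$ flips, and each changes the density by at most $1$ by Fact~\ref{fct:one}.

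To see privacy, fix $v$-neighbors $G,G'$. Write the output as $(O,b)$, where $b$ is the membership bit of $v$. The two laws of $O$ are $(1,\delta)$-close. Given $O$, each value of $b$ has probability at least $\phi$. If $U$ is an event and $U'$ is its projection onto $O$, then
\[
\Pr_G[(O,b)\in U]\le\Pr_G[O\in U']\le e\Pr_{G'}[O\in U']+\delta\le\frac e\phi\Pr_{G'}[(O,b)\in U]+\delta,
\]
and $e/\phi=e^\epsilon$.
\end{proof}

\appendix

\section{Failed Na\"ive Approaches}\label{sec:naive}

This appendix is motivation only, and is not used in the proofs.

\paragraph{Group privacy loses too much.}
Rewiring a vertex changes up to $n-1$ edges. Running an optimal edge-private algorithm with budget $\epsilon/n$ gives an error bound larger than any density.

\paragraph{Degree truncation discards the wrong edges.}
Take a clique on $n^{0.1}$ vertices, and attach all other vertices to it as pendant leaves, spread evenly. Each clique vertex has degree about $n^{0.9}$. For a cap $D\ll n^{0.9}$, deleting the vertices of degree above $D$ deletes the clique, and keeping $D$ random edges at each of them deletes almost all of its edges. For a larger cap, noise of order $\sqrt D$ exceeds $\opt$. The cap has to be spent on the edges of the dense part, which is why we determine masses and tolls together.

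\section{Deferred Proofs for the Jointly Node-Private Scheme}\label{sec:proofs}

\subsection{Deferred Proofs of Differential Privacy}

The two lemmas below hold for every graph and every $r\in[\thresh,2n]$, whether or not $r$ is close to $\kappa(G)$.

\begin{lemma}[Bounds at equilibrium]\label{lem:bounds}
At every price, the equilibrium satisfies
\[
0\le y_u\le P,\qquad W_u\le DP,\qquad x_u\le DP^2/r,\qquad \ell_u\le2r .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:y}, $y\ge0$. If $x_u\ge1$, then $\ell_u\ge\mu$ by \eqref{eq:x}. So \eqref{eq:euler} gives $x_u\le\max(1,W_u/\mu)$, where $\mu\ge r/P\ge1$. If $y_u\ge1$, then $W_u\ge1$, and hence $x_u\le W_u\le ne^{-y_u}x_u$. Thus $y_u\le\ln n\le P$ in all cases. The bounds on $W_u$ and $x_u$ follow, using \eqref{eq:par}. Finally, $x_u\le e^P$ gives $\ell_u\le r+\tau P\le2r$.
\end{proof}

Let $\pi(G)$ be the vector of all $3nP$ Poisson means in Step 2(b). Let $\pi_{-v}(G)$ omit the means that belong to $v$.

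\begin{lemma}[Stability]\label{lem:stable}
Let $G^0$ be obtained from $G$ by deleting all edges at $v$. Then
\[
H(\pi_{-v}(G),\pi_{-v}(G^0))\le\epsilon^2/P^3\qquad\text{and}\qquad\|\ln\pi_{-v}(G)-\ln\pi_{-v}(G^0)\|_\infty\le\epsilon/P^2 .
\]
\end{lemma}

\begin{proof}
Fix a price. Unprimed quantities refer to the equilibrium of $G$, and primed ones to that of $G^0$. Sums and norms over vertices omit $v$, and sums over edges range over $G^0$. Put
\[
\Delta z:=z-z',\qquad \Delta y:=y-y',\qquad J:=\sum_u(x_u-x'_u)\Delta z_u,\qquad Y:=\|\Delta y\|_2 .
\]

\emph{Step 1: bounding $J$ and $Y$.}
For a neighbor $u$ of $v$ in $G$, let $g_u:=e^{-y_u-y_v}\theta(z_v-z_u)$ and $h_u:=w_{uv}$. These are the contributions of the edge $uv$ to $\ell_u$ and $W_u$. For other $u$, let $g_u=h_u=0$. We have $0\le g_u\le1$, $g_ux_u\le h_u\le x_u$, and $\sum_uh_u=W_v$. Lemma~\ref{lem:bounds} gives
\[
\sum_ug_u^2x_u\le DP,\qquad\|h\|_2^2\le DP\cdot DP^2/r=D^2/\tau .
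\]
Let $F^0$ be the function $F$ of the graph $G^0$. It does not depend on $x_v$ or $y_v$. By \eqref{eq:x} and \eqref{eq:y},
\[
\nabla_xF^0(x,y)-\nabla_xF^0(x',y')=\tau\Delta z-g,\qquad\nabla_yF^0(x,y)-\nabla_yF^0(x',y')=h-D\Delta y .
\]
Since $F^0$ is concave in $x$ and convex in $y$, the operator $(-\nabla_xF^0,\nabla_yF^0)$ is monotone. This means that $\langle\tau\Delta z-g,x-x'\rangle\le\langle h-D\Delta y,\Delta y\rangle$, that is,
\[
\tau J+DY^2\le\langle g,x-x'\rangle+\langle h,\Delta y\rangle .
\]
When $x_u\ge x'_u$ we have $x_u-x'_u\le x_u\Delta z_u$. Hence $x_u-x'_u\le\sqrt{x_u}\sqrt{(x_u-x'_u)\Delta z_u}$ for every $u$. By Cauchy--Schwarz,
\[
\tau J+DY^2\le\sqrt{DPJ}+\frac{DY}{\sqrt\tau}\le\frac{\tau J+DY^2}2+\frac{D(P+1)}{2\tau}.
\]
So $\tau J+DY^2\le2DP/\tau$. Substituting the parameters and using \eqref{eq:par},
\begin{equation}\label{eq:JY}
J\le2\epsilon^2P^{-10},\qquad Y^2\le2P^4/r\le2\epsilon^2P^{-20}.
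\end{equation}

\emph{Step 2: the coordinatewise bound.}
Choose $u\ne v$ maximizing $|\Delta z_u|$. If $\Delta z_u\ge0$, then $z_j-z_u\le z'_j-z'_u$ for all $j\ne v$. Since $\theta$ is increasing, $\ell_u\le1+e^{2Y}\ell'_u$. If $\Delta z_u<0$, the same argument gives $\ell'_u\le e^{2Y}\ell_u$. In both cases, \eqref{eq:x} and Lemma~\ref{lem:bounds} give
\[
\tau|\Delta z_u|=|\ell_u-\ell'_u|\le1+2r(e^{2Y}-1)\le1+8rY .
\]
Therefore $\|\Delta z\|_\infty\le12\epsilon P^{-7}$. For each edge of $G^0$ we get $|\ln(w_e/w'_e)|\le\|\Delta z\|_\infty+2Y\le13\epsilon P^{-7}$. Next, write
\begin{equation}\label{eq:q}
q_u=\Bigl(x_u+\frac{h_u}r\Bigr)+\sum_{e\ni u}\frac{w_e}r,\qquad q'_u=x'_u+\sum_{e\ni u}\frac{w'_e}r .
\end{equation}
Since $h_u\le x_u$, we get $|\ln(q_u/q'_u)|\le13\epsilon P^{-7}+1/r\le\epsilon/P^2$. This proves the second assertion. In particular, $x$ and $x'$ agree within a factor of $2$ in each coordinate, and so do $w$ and $w'$.

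\emph{Step 3: the Hellinger bound.}
By \eqref{eq:hell} and \eqref{eq:JY}, $H(x,x')\le J/4\le\epsilon^2P^{-10}/2$.

For an edge $e=ij$, write $a_e=a(x_i,x_j)$. The function $\ln a_e=-\frac1s\ln(e^{-sz_i}+e^{-sz_j})$ is concave in $z$, with gradient $(p_{e,i},p_{e,j})$. So $\ln(a_e/a'_e)$ lies between $\sum_{u\in e}p_{e,u}\Delta z_u$ and $\sum_{u\in e}p'_{e,u}\Delta z_u$. By Jensen's inequality,
\[
\ln^2(a_e/a'_e)\le\sum_{u\in e}(p_{e,u}+p'_{e,u})(\Delta z_u)^2 .
\]
Using \eqref{eq:hell}, \eqref{eq:euler}, Lemma~\ref{lem:bounds}, and \eqref{eq:JY}, we obtain
\begin{align*}
H(w,w')&\le\sum_{e=ij}\min(w_e,w'_e)\Bigl(\ln^2(a_e/a'_e)+(\Delta y_i+\Delta y_j)^2\Bigr)\\
&\le\sum_u(x_u\ell_u+x'_u\ell'_u)(\Delta z_u)^2+2\sum_uW_u(\Delta y_u)^2\\
&\le6rJ+2DPY^2\le13r\epsilon^2P^{-10}.
\end{align*}
Also $H(x+h/r,x)\le\sum_uh_u^2/(4r^2x_u)\le DP/(4r^2)\le\epsilon^2P^{-16}$. Now apply \eqref{eq:merge} to \eqref{eq:q}, noting that each edge appears at two vertices:
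\[
H(q,q')\le2H(x+h/r,x)+2H(x,x')+\frac2rH(w,w')\le28\epsilon^2P^{-10}.
\]
One price therefore contributes $(P^{-1}+P^6)H(x,x')+H(q,q')\le\epsilon^2P^{-4}$. Summing over the $P$ prices proves the first assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Let $G$ and $G'$ be $v$-neighbors. We reveal in turn the value $r$, the counts of all vertices other than $v$, the index of the chosen list entry, and $d^*$. These determine $(S^*\setminus\{v\},d^*)$.

The laws of $r$ are $(\epsilon/4,0)$-close. Fix $r\in[\thresh,2n]$; for other values, only the argument for $d^*$ below is needed. Deleting the edges at $v$ turns $G$ and $G'$ into the same graph. By Lemma~\ref{lem:stable} and the triangle inequality,
\begin{equation}\label{eq:nb}
H(\pi_{-v}(G),\pi_{-v}(G'))\le4\epsilon^2/P^3,\qquad\|\ln\pi_{-v}(G)-\ln\pi_{-v}(G')\|_\infty\le2\epsilon/P^2 .
\end{equation}
By Lemma~\ref{lem:poisson}, the counts outside $v$ are $(\epsilon/4,\delta/2)$-close.

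Fix these counts, and give $v$ arbitrary counts in each of the two runs. Corresponding list entries agree outside $v$. By Fact~\ref{fct:one}, their densities in the two runs differ by at most $2$. So the probability of each index changes by a factor of at most $e^{\epsilon/4}$. Given the index, the probability density of $d^*$ changes by a factor of at most $e^{\epsilon/4}$. These bounds survive averaging over the counts of $v$ in each run. Composition now gives $(\epsilon,\delta/2)$-joint node-DP.

If $G$ and $G'$ differ in one edge $uv$, they are both $u$-neighbors and $v$-neighbors. Applying \eqref{eq:nb} at $u$ and at $v$ covers every coordinate of $\pi$, and gives $H(\pi(G),\pi(G'))\le8\epsilon^2/P^3$. So Lemma~\ref{lem:poisson} applies to all the counts, and the same composition gives edge-DP.
\end{proof}

\subsection{Deferred Proofs of Utility}

We first show that each kind of candidate is dense under a suitable condition on the equilibrium. We then show that one of the conditions holds at some price. In the lemmas, $r\in[\thresh,2n]$ and the price $\mu$ are fixed.

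\begin{lemma}[Robust level sets]\label{lem:level}
Let $y\ge0$, $z=\ln x(y)$, and $t_0\le\max_uz_u$. There is $t\in[t_0-0.01,t_0]$ such that every set $S$ with
\[
\{u:z_u\ge t-P^{-2}\}\subseteq S\subseteq\{u:z_u\ge t-2P^{-2}\}
\]
satisfies $(1+1/P)\,d_G(S)\ge\mu+\tau t-1$.
\end{lemma}

\begin{proof}
The sets $U_i:=\{u:z_u\ge t_0-2iP^{-2}\}$, for $i\ge0$, are nonempty and nested. Since $(1+1/P)^{2P\ln n}>n$, some $i\le2P\ln n$ has $|U_{i+1}|\le(1+1/P)|U_i|$. Let $t:=t_0-2iP^{-2}$, which is at least $t_0-0.01$.

Consider $\sum_{u\in U_i}\ell_u$. By \eqref{eq:theta}, an edge inside $S$ contributes at most $1$ to this sum. An edge from $U_i$ to $V\setminus S$ contributes at most $e^{-s/P^2}\le1/n$. By \eqref{eq:x},
\[
(\mu+\tau t)|U_i|\le\sum_{u\in U_i}\ell_u\le|E(S)|+|U_i| .
\]
The lemma follows because $|S|\le|U_{i+1}|\le(1+1/P)|U_i|$.
\end{proof}

\begin{lemma}[Level candidates]\label{lem:typeI}
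Suppose that the equilibrium has $\max_ux_u\ge1$. With probability at least $1-\sigma/10$, some level candidate has density at least $\mu-2r/P$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:level} with $t_0=0$. The interval $[P^6e^{t-2/P^2},P^6e^{t-1/P^2}]$ lies in $[P^6/2,P^6]$ and has length at least $P^4/2$. So it contains an integer $j$ at distance at least $P^4/5$ from both ends. By Fact~\ref{fct:chernoff}, a Poisson variable with mean at most $P^6$ deviates from its mean by $P^4/5$ or more with probability at most $2e^{-P^2/100}$. Poisson variables are stochastically increasing in their means. Hence, except with probability $2ne^{-P^2/100}\le\sigma/10$, the candidate $\{u:N_u^1\ge j\}$ lies between the two sets of Lemma~\ref{lem:level}. Its density is then at least $(\mu-\tau-1)/(1+1/P)\ge\mu-2r/P$.
\end{proof}

Let $M_\mu:=\sum_ux_u$ be the total mass of the equilibrium at price $\mu$. By \eqref{eq:euler} and Lemma~\ref{lem:bounds}, $w(E)\le2rM_\mu$. Let $B:=\{u:q_u\ge2P^2\}$ be the set of {\it hubs}, and let $E_B$ be the set of edges with an endpoint in $B$.

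\begin{lemma}[The hub candidate]\label{lem:typeII}
Suppose that the equilibrium has $\max_ux_u\le1$, $M_\mu\ge P^5$, and $w(E_B)\ge\psi M_\mu$, where $r/P\le\psi\le r$. With probability at least $1-\sigma/10$, the hub candidate has density at least $\psi-13r/P$.
\end{lemma}

\begin{proof}
Write $M=M_\mu$. The candidate is $A\cup\widehat B$, where $A:=\{u:N_u^0\ge1\}$ and $\widehat B:=\{u:N_u^2\ge P^2\}$. Each vertex lies in $A$ independently, with a probability between $(1-1/P)x_u/P$ and $x_u/P$. Since $\sum_uq_u=M+2w(E)/r\le5M$, we have $|B|\le3M/P^2$.

Assign each edge of $E_B$ to one endpoint, in such a way that the other endpoint is a hub. Let $c_u\le|B|$ be the number of edges assigned to $u$, and put $Z:=\sum_{u\in A}c_u$. Since $w_e\le x_u$ for $u\in e$,
\[
\E Z\ge(1-1/P)\,\psi M/P,\qquad\text{and in particular}\qquad \E Z/|B|\ge r/6 .
\]
By Fact~\ref{fct:chernoff}, the following three events fail with probability at most $ne^{-P^2/6}$, $e^{-P^2/3}$, and $e^{-r/(12P^2)}$, respectively:
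\[
B\subseteq\widehat B\subseteq\{u:q_u\ge P^2/2\},\qquad|A|\le(1+1/P)M/P,\qquad Z\ge(1-1/P)\E Z .
\]
These probabilities sum to at most $\sigma/10$. When all three events hold, $|\widehat B|\le10M/P^2$, and $A\cup\widehat B$ spans at least $Z$ edges. Its density is then at least
\[
\frac{(1-1/P)^2\,\psi M/P}{(1+11/P)\,M/P}\ge(1-13/P)\psi\ge\psi-13r/P.\qedhere
\]
\end{proof}

\begin{lemma}[Certificates of large mass]\label{lem:cert}
Let $f\in[0,D]^V$ and $\omega\in\R_{\ge0}^E$, and write $\omega_u:=\sum_{e\ni u}\omega_e$. Suppose that $\omega_{uv}\le a(f_u,f_v)$ for every edge, that $\omega_u\le D/P$ for every vertex, and that $\omega(E)\ge(\mu+4r/P)\|f\|_1$. Then $M_\mu\ge\|f\|_1/P^3$.
\end{lemma}

\begin{proof}
Let $(x,y)$ be the equilibrium. By \eqref{eq:euler}, \eqref{eq:x}, \eqref{eq:y}, and Lemma~\ref{lem:bounds},
\[
L(x,y)=\tau M_\mu+\frac12\sum_uW_uy_u\le\tau M_\mu+P\,w(E)\le3PrM_\mu .
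\]
On the other hand, $e^{-y_u-y_v}\ge1-y_u-y_v$, so
\[
F(f,y)+\frac D2\|y\|_2^2\ge\omega(E)-\sum_u\Bigl(\omega_uy_u-\frac D2y_u^2\Bigr)\ge\omega(E)-\sum_u\frac{\omega_u^2}{2D}\ge(1-1/P)\,\omega(E).
\]
Since $f_u\le e^P$ and $\mu\le r$, it follows that
\[
L(f,y)\ge\bigl((1-1/P)(\mu+4r/P)-\mu-\tau P\bigr)\|f\|_1\ge(2r/P)\|f\|_1 .
\]
Finally, $L(f,y)\le L(x,y)$ because $x$ maximizes $L(\cdot,y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
Except with probability $2e^{-P/8}\le\sigma/10$, both Laplace variables have magnitude at most $P/\epsilon\le\thresh/P$. The estimate $d^*$ is then accurate enough. If $r<\thresh$, then $\opt\le\kappa(G)\le2\thresh$, and any set will do. Otherwise $|r-\kappa(G)|\le r/P$. This gives $r\le2n$ and
\begin{equation}\label{eq:good}
r/3\le\opt\le(1+1/P)\,r .
\end{equation}
Fix such an $r$. Let $\nu$ be the largest integer multiple of $r/P$ with $k\nu\le\opt-5r/P$. Then
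\[
\nu\ge\opt/k-6r/P\ge6r/P\qquad\text{and}\qquad k\nu\le r,
\]
so $\nu,2\nu,\ldots,k\nu$ are all prices. We claim that at one of these prices, either Lemma~\ref{lem:typeI} applies, or Lemma~\ref{lem:typeII} applies with $\psi:=\nu-5r/P$.

Suppose not. Then all masses at these prices are below $1$. Put $R:=D/(P^7r)=\epsilon^2r/P^{24}$, which is at least $1$ by \eqref{eq:par}. We show by downward induction that
\begin{equation}\label{eq:growth}
M_{j\nu}\ge rR^{k+1-j}\qquad\text{for }j=k,k-1,\ldots,1 .
\end{equation}

For $j=k$, let $S_0$ be a densest set. Let $f$ equal $D/(P|S_0|)$ on $S_0$ and $0$ elsewhere, and let $\omega_{uv}:=a(f_u,f_v)$. Then $\omega_u\le\|f\|_1=D/P$, and
\[
\omega(E)\ge(1-P^{-3})\,\opt\cdot\|f\|_1\ge(k\nu+4r/P)\|f\|_1 .
\]
Lemma~\ref{lem:cert} gives $M_{k\nu}\ge D/P^4\ge rR$.

Now assume \eqref{eq:growth} for some $j\ge2$, and consider the equilibrium at $\mu=j\nu$. Its total mass $M$ is at least $r\ge P^5$. By convexity, $\sum_ux_u\ln x_u\ge M\ln(M/n)\ge-PM$. So \eqref{eq:euler} and \eqref{eq:x} give $w(E)\ge(\mu-r/P)M$. Lemma~\ref{lem:typeII} does not apply, so $w(E_B)<(\nu-5r/P)M$. Hence
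\[
w(E\setminus E_B)\ge(\mu-\nu+4r/P)M .
\]
Let $f:=P^3R\,x$. Let $\omega:=P^3R\,w$ on $E\setminus E_B$, and $\omega:=0$ on $E_B$. We have $f_u\le P^3R\le D$, and $\omega_{uv}\le a(f_u,f_v)$ by homogeneity. A hub has $\omega_u=0$. Any other vertex has $W_u<2P^2r$, and so $\omega_u\le2P^5Rr\le D/P$. Lemma~\ref{lem:cert} at the price $\mu-\nu$ gives $M_{\mu-\nu}\ge RM$, which completes the induction.

For $j=1$, \eqref{eq:growth} and $r\ge\thresh$ give $M_\nu\ge\epsilon^{2k}r^{k+1}/P^{24k}>n$. This is impossible when all masses are below $1$, so the claim holds.

Thus, with probability at least $1-\sigma/10$, the list contains a set of density at least $\nu-18r/P$. The list has at most $2P^7$ entries. With probability at least $1-\sigma/10$, Step 3 therefore loses at most $\frac{16}\epsilon\ln(20P^7/\sigma)\le r/P$. Using \eqref{eq:good},
\[
d_G(S^*)\ge\frac\opt k-\frac{25r}P\ge\Bigl(\frac1k-\frac{75}P\Bigr)\opt\ge\frac\opt{k+\eta}.\qedhere
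\]
\end{proof}

\section{Deferred Proofs for the Quasilinear-Time Algorithm}\label{sec:fastproof}

We prove Theorem~\ref{thm:fast}. All loop lengths, including those of the bisections, are fixed polynomials in $P$, so the time bound always holds. For accuracy we may assume that $r\in[\thresh,2n]$ and that \eqref{eq:good} holds, at a cost of $e^{-P/4}$ in total variation. Fix a price $\mu$.

Let $y\ge0$ and $z(y):=\ln x(y)$. Lemma~\ref{lem:level} with $t_0=\max_uz_u$ shows that $\max_u\ell_u\le(1+1/P)\opt+1+\tau$. Together with \eqref{eq:x} and \eqref{eq:good}, this gives
\begin{equation}\label{eq:all}
0\le\ell_u\le2r\quad\text{and}\quad\|z(y)\|_\infty\le2P^3\qquad\text{for every }y\ge0 .
\end{equation}

\begin{claim}\label{clm:inner}
For $y\ge0$, Step 1 of Algorithm 2 computes $z(y)$ within $e^{-P^5}$ in every coordinate.
\end{claim}

\begin{proof}
Let $\mathcal T(z)$ be the result of one exact simultaneous update. The equation for $\mathcal T(z)_u$ has an increasing left side and a nonincreasing right side, and its root lies in $[-P^3,n]$. So $\poly(P)$ bisection steps find the root within $e^{-P^6}$. By \eqref{eq:x}, $z(y)$ is a fixed point of $\mathcal T$.

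By implicit differentiation, the Jacobian of $\mathcal T$ is nonnegative, and row $u$ sums to $\Sigma_u/(\tau+\Sigma_u)$. Here, by \eqref{eq:theta},
\[
\Sigma_u:=\sum_{v:uv\in E}e^{-y_u-y_v}\theta'(z_v-\mathcal T(z)_u)\le(s+1)(\mu+\tau\mathcal T(z)_u).
\]
In particular, $\mathcal T$ is nonexpansive in $\ell_\infty$. Consider the $\ell_\infty$ ball of radius $2P^3$ around $z(y)$, which contains $0$ by \eqref{eq:all}. On this ball $\mathcal T(z)_u\le4P^3$, so $\Sigma_u/\tau\le5P^3(P^3+1)\le P^7-1$. Hence $\mathcal T$ contracts the ball by the factor $1-P^{-7}$. The computed iterates stay in the ball, and after $i$ updates their error is at most $2P^3(1-P^{-7})^i+P^7e^{-P^6}$.
\end{proof}

Write $\Phi(y)=\Phi_0(y)+\frac D2\|y\|_2^2$, and let $W(y)$ be the vector of weighted degrees at $(x(y),y)$. The function $\Phi_0$ is convex, with gradient $-W(y)$.

\begin{claim}\label{clm:smooth}
Suppose that $y\ge0$, $y+\Delta\ge0$, and $\|\Delta\|_\infty\le P^{-4}$. Then $\|z(y+\Delta)-z(y)\|_\infty\le4P^3\|\Delta\|_\infty$, and
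\[
\Phi_0(y+\Delta)\le\Phi_0(y)-\langle W(y),\Delta\rangle+P^4\sum_uW_u(y)\Delta_u^2 .
\]
\end{claim}

\begin{proof}
Let dots denote derivatives along the segment from $y$ to $y+\Delta$. For $e=uv$, put $\Delta_e:=\Delta_u+\Delta_v$ and $\zeta_e:=p_{e,u}\dot z_u+p_{e,v}\dot z_v$. Then $\dot w_e=w_e(\zeta_e-\Delta_e)$. Differentiating \eqref{eq:x} gives
\[
\tau\dot z_u=\sum_{v:uv\in E}e^{-y_u-y_v}\bigl(\theta'(z_v-z_u)(\dot z_v-\dot z_u)-\theta(z_v-z_u)\Delta_{uv}\bigr).
\]
At a vertex maximizing $|\dot z_u|$, the terms containing $\theta'$ are zero or have the sign opposite to $\dot z_u$. So $\tau|\dot z_u|\le2\ell_u\|\Delta\|_\infty$, and the first assertion follows from \eqref{eq:all}. It also follows that $|\dot w_e|\le5w_e/P$. Thus each $W_u$ changes by a factor of at most $2$ along the segment.

Next, $\ddot\Phi_0=-\sum_e\dot w_e\Delta_e=\sum_ew_e\Delta_e^2+I$, where $I:=-\sum_ew_e\Delta_e\zeta_e$. Write the derivative of \eqref{eq:x} as $\tau\dot z=\nabla^2_{xx}F\,\dot x+\nabla^2_{xy}F\,\Delta$, and take the inner product with $\dot x$. Since $F$ is concave in $x$, we get $\tau\sum_ux_u\dot z_u^2\le I$. By Jensen's inequality, \eqref{eq:euler}, and \eqref{eq:all},
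\[
\sum_ew_e\zeta_e^2\le\sum_ux_u\ell_u\dot z_u^2\le2P^3I .
\]
Cauchy--Schwarz now gives $I\le2P^3\sum_ew_e\Delta_e^2$. Hence $\ddot\Phi_0\le5P^3\sum_uW_u\Delta_u^2$ at every point of the segment, and Taylor's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
All iterates lie in $[0,P]^V$. By Lemma~\ref{lem:bounds}, so does the minimizer $y^*$ of $\Phi$. First consider an update $y\mapsto y^+$ that uses the exact vector $W=W(y)$. Let $\varphi_u(t):=W_ut-Dt^2/2$. Its maximizer on $[0,P]$ is $\bar y_u:=\min(W_u/D,P)$. Put $\gap_u:=\varphi_u(\bar y_u)-\varphi_u(y_u)$. Convexity of $\Phi_0$ gives
\[
\Phi(y)-\Phi(y^*)\le\sum_u\bigl(\varphi_u(y^*_u)-\varphi_u(y_u)\bigr)\le\sum_u\gap_u .
\]
We also have $W_u(\bar y_u-y_u)^2\le4P\,\gap_u$. If $W_u\le2DP$, this follows from $\gap_u\ge\frac D2(\bar y_u-y_u)^2$. Otherwise $\bar y_u=P$ and $\varphi_u'\ge W_u/2$ on $[0,P]$, so it follows from $\gap_u\ge W_u(\bar y_u-y_u)/2$.

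Apply Claim~\ref{clm:smooth} with $\Delta=P^{-6}(\bar y-y)$. By concavity of $\varphi_u$,
\[
\Phi(y^+)\le\Phi(y)-(P^{-6}-4P^{-7})\sum_u\gap_u .
\]
So an exact update multiplies $\Phi(y)-\Phi(y^*)$ by at most $1-P^{-6}/2$.

By \eqref{eq:all}, $\|\nabla\Phi\|_1\le e^{3P^3}$ on $[0,P]^V$. The initial value of $\Phi(y)-\Phi(y^*)$ is therefore at most $Pe^{3P^3}$. By Claim~\ref{clm:inner}, the computed $\ln W_u$ is within $e^{-P^5}$ of its true value whenever $W_u>0$. So the computed update is within $e^{-P^5}$ of the exact one in every coordinate, and this changes $\Phi$ by at most $e^{3P^3-P^5}$. After $\poly(P)$ updates we thus have $\Phi(y)-\Phi(y^*)\le e^{-P^4}$, and strong convexity gives $\|y-y^*\|_2\le e^{-P^4/2}$.

By Claims~\ref{clm:inner} and~\ref{clm:smooth}, every computed Poisson mean then has relative error at most $e^{-P^3}$. By Lemma~\ref{lem:bounds}, the exact means over all prices sum to at most $e^{2P}$. The total variation distance between two vectors of independent Poisson variables is at most the $\ell_1$ distance between their means, which here is at most $e^{-P}$. Finally, $e^{-P}+e^{-P/4}\le\delta\sigma/10$.
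\end{proof}

\section{Lower Bound}\label{sec:lb}

We prove Theorem~\ref{thm:lb}, and then Corollary~\ref{cor:tight}. The proofs do not use the estimate $d^*$.

\subsection{The Layered Graph}

Parts (a) and (b) use the same construction. Let $\rho:=\lfloor\beta_0/(4\gamma)\rfloor$, so that $\rho\ge\beta_0/(8\gamma)\ge\beta_0\ge\gamma^{-2}\log_2n$. Let
\[
Q:=\lceil\lambda^2\rho/\gamma^4\rceil\ \text{ in part (a)},\qquad Q:=\lceil(1+\epsilon)/\gamma^3\rceil\ \text{ in part (b)}.
\]
In both cases the number being rounded is at least $2$, so rounding at most doubles it. Put $b_i:=\rho Q^{i-1}$ for $1\le i\le k+1$. Then
\begin{equation}\label{eq:size}
(8/\gamma)\,(2/\gamma^2)^{k+1}\,b_{k+1}\le n .
\end{equation}
Indeed, the left side is at most $\lambda^{2k}(4\rho/\gamma^6)^{k+1}$ in part (a), and at most $2^{2k+4}\gamma^{-5k-3}(1+\epsilon)^k\rho$ in part (b). Both are at most $n$ by the choice of $\beta_0$.

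Partition $V$ into layers of hubs $B_1,\ldots,B_{k+1}$, with $|B_i|=b_i$, and a set $A$ of leaves. There are at most $2b_{k+1}\le\gamma n$ hubs, so $|A|\ge n/2$.

\begin{claim}[Template]\label{clm:template}
We can choose sets $\Gamma_i(u)\subseteq B_i$ of size $\rho$, for all $u\in A$ and all $i$, with the following property. If $A'\subseteq A$, $|A'|\le\gamma^2b_i$, and $B'\subseteq B_i$, then
\[
\sum_{u\in A'}|\Gamma_i(u)\cap B'|\le6\gamma\rho\,(|A'|+|B'|).
\]
\end{claim}

\begin{proof}
Split $B_i$ into $\rho$ equal blocks, and let $\Gamma_i(u)$ contain an independent uniform element of each block. Let $j=|A'|\ge1$. The sum is at most $\rho j$, so the inequality holds if $|B'|\ge j/\gamma$. Otherwise $|B'|\le\gamma b_i$, and we have a sum of independent indicators with mean $j\rho|B'|/b_i\le\gamma\rho j$. By Fact~\ref{fct:chernoff}, it exceeds $6\gamma\rho j$ with probability at most $2^{-6\gamma\rho j}\le n^{-6j/\gamma}$. For each $j$ there are at most $n^{3j/\gamma}$ such triples $(i,A',B')$, and $\sum_{j\ge1}n^{-3j/\gamma}<1$.
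\end{proof}

Fix such a template. For each leaf $u$ and layer $i$, independently draw a bias $p_{u,i}\in[0,1]$ with probability density $\gamma p^{\gamma-1}$. Its mean is $\gamma/(1+\gamma)$. Given the biases, include each edge $uv$ with $v\in\Gamma_i(u)$ independently with probability $p_{u,i}$. Call the resulting graph $G$. Let $X_{uv}$ be the indicator of the edge $uv$, and let $t_{u,i}$ be the number of neighbors of $u$ in $B_i$.

\begin{claim}[The optimum uses all layers]\label{clm:opt}
With probability at least $0.9$, we have $\opt\ge(1-3\gamma)(k+1)\rho$.
\end{claim}

\begin{proof}
We have $\Pr[p_{u,i}\ge1-\gamma]=1-(1-\gamma)^\gamma\ge\gamma^2$. Given this event, Markov's inequality shows that $t_{u,i}\ge(1-2\gamma)\rho$ with probability at least $1/2$. Call a leaf {\it full} if the latter holds for every $i$. Leaves are full independently, each with probability at least $(\gamma^2/2)^{k+1}$. By \eqref{eq:size}, the expected number of full leaves is at least $4b_{k+1}/\gamma$. By Fact~\ref{fct:chernoff}, with probability at least $0.9$ there are at least $2b_{k+1}/\gamma$ of them. The full leaves together with all the hubs then have density at least $(1-2\gamma)(k+1)\rho/(1+\gamma)$.
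\end{proof}

\subsection{A Private Algorithm Can Use Only One Layer}

Run the algorithm on $G$, and let $A^*:=S^*\cap A$. For $i\le k$, define
\[
Z_i:=\frac1{|A^*|}\sum_{u\in A^*}t_{u,i}\quad\text{if }|A^*|\ge\gamma^2b_{i+1},\qquad Z_i:=0\quad\text{otherwise}.
\]
For every hub $v$, the set $A^*$ is a function of $S^*\setminus\{v\}$. Joint node privacy therefore applies to $A^*$ when a hub is rewired.

\begin{claim}\label{clm:finger}
In both parts (a) and (b), $\E Z_i\le7\gamma\rho$ for every $i\le k$.
\end{claim}

\begin{proof}
Fix $i$, and drop it from the notation $p_{u,i}$, $t_{u,i}$, $\Gamma_i$.

\emph{Part (a).}
Let $f_u:=1/|A^*|$ if $u\in A^*$ and $|A^*|\ge\gamma^2b_{i+1}$, and let $f_u:=0$ otherwise. Then $Z_i=\sum_uf_ut_u$ and $\sum_uf_u\le1$. For $v\in B_i$, define
\[
T_v:=\sum_{u:v\in\Gamma(u)}f_u(X_{uv}-p_u)\in[-1,1],\qquad U_v:=\Bigl(\sum_{u:v\in\Gamma(u)}f_u^2\Bigr)^{1/2}.
\]
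Given $G$, the bias $p_u$ is independent of the output and has the law $\mathrm{Beta}(t_u+\gamma,\rho-t_u+1)$. Its conditional mean is $(t_u+\gamma)/(\rho+1+\gamma)$. Since $\sum_vT_v=\sum_uf_u(t_u-\rho p_u)$, we get
\begin{equation}\label{eq:fp}
(\rho+1+\gamma)\sum_{v\in B_i}\E T_v=\E\sum_uf_u\bigl((1+\gamma)t_u-\gamma\rho\bigr)\ge\E Z_i-\gamma\rho .
\end{equation}
We next use privacy to show that
\begin{equation}\label{eq:trace}
\E T_v\le\lambda\,\E U_v+2/n .
\end{equation}
Obtain $G'$ by redrawing the edges at $v$ with the same biases, and let $f'$ come from a run on $G'$. Define $T'_v$ and $U'_v$ using $f'$ and the {\it original} indicators $X_{uv}$. For fixed $p$, $G$, and $G'$, the vectors $f$ and $f'$ are $(\epsilon,\delta)$-close. Hence $(T_v,U_v)$ and $(T'_v,U'_v)$ are $(\epsilon,\delta)$-close. Also $\E U'_v=\E U_v$, because $G'$ has the same law as $G$. Given $p$ and $f'$, the terms of $T'_v$ are independent and have mean zero, and their total variance is at most $(U'_v)^2/4$.

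Suppose that $\epsilon\le1$. The positive and negative parts of $T'_v$ have the same mean, which is at most $\E U_v/4$. Applying closeness to each part gives
\[
\E T_v\le(e^\epsilon-e^{-\epsilon})\,\E U_v/4+2\delta\le\epsilon\,\E U_v+2/n .
\]
Suppose that $\epsilon>1$. Hoeffding's inequality gives $\Pr[T'_v>\lambda U'_v]\le e^{-2\lambda^2}$. So $\Pr[T_v>\lambda U_v]\le e^{\epsilon-2\lambda^2}+\delta\le2/n$, and $T_v\le1$ always. This proves \eqref{eq:trace} in both cases.

Each leaf appears in exactly $\rho$ of the sums $U_v^2$, so $\sum_vU_v^2\le\rho/(\gamma^2b_{i+1})$. By Cauchy--Schwarz, $\sum_vU_v\le\sqrt{\rho/(\gamma^2Q)}\le\gamma/\lambda$. Since $b_i\le\gamma n$, summing \eqref{eq:trace} gives $\sum_v\E T_v\le3\gamma$. Now \eqref{eq:fp} yields $\E Z_i\le\gamma\rho+2\rho\cdot3\gamma$.

\emph{Part (b).}
Obtain $G'$ by deleting all edges at $B_i$. Define $Z'_i$ using the output on $G'$ and the original values $t_u$. The variables $t_u/\rho\in[0,1]$ have mean at most $\gamma$, and they are independent of each other and of this output. By Fact~\ref{fct:chernoff},
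\[
\Pr[Z'_i>6\gamma\rho]\le2^{-6\gamma^3b_{i+1}}\le e^{-4(1+\epsilon)b_i}.
\]
We pass from $G'$ to $G$ by rewiring $b_i$ hubs. Each rewiring changes the probability of any value of $A^*$ by a factor of at most $e^\epsilon$. So $\Pr[Z_i>6\gamma\rho]\le e^{-b_i}\le\gamma$. The claim follows because $Z_i\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(a) and (b)]
Split $d_G(S^*)$ into the contributions of the edges at each layer. If $|A^*|\le\gamma^2b_i$, then layer $i$ contributes at most $6\gamma\rho$, by Claim~\ref{clm:template}. If $i\le k$ and $|A^*|\ge\gamma^2b_{i+1}$, then it contributes at most $Z_i$. At most one layer falls under neither case, and it contributes at most $\rho$. Hence
\[
d_G(S^*)\le\rho+6(k+1)\gamma\rho+\sum_{i\le k}Z_i .
\]
By Claim~\ref{clm:finger} and Markov's inequality, $\sum_iZ_i\le70k\gamma\rho$ with probability at least $0.9$. With positive probability this event holds, the event of Claim~\ref{clm:opt} holds, and the algorithm succeeds. Since $\eta/(k+1)=1000(k+1)\gamma$, we then have
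\[
\beta\ge\frac{\opt}{k+1-\eta}-d_G(S^*)\ge(1-3\gamma)\Bigl(1+\frac\eta{k+1}\Bigr)\rho-\bigl(1+76(k+1)\gamma\bigr)\rho\ge8\gamma\rho\ge\beta_0.\qedhere
\]
\end{proof}

\subsection{The Cost of Hiding One's Own Membership}

\begin{proof}[Proof of Theorem~\ref{thm:lb}(c)]
Let $\alpha:=k+1$ and $\phi:=e^{-\epsilon}/(40\alpha)$. The assumption on $\beta_0$ gives $\phi n\ge25$. Put each vertex into a set $C$ independently with probability $\phi$, and let $G$ consist of a clique on $C$ and no other edges. With probability at least $0.9$ we have $|C|\ge\phi n/2$, and then $\opt=(|C|-1)/2\ge\phi n/5$.

Let $f_v:=1/|S^*|$ for $v\in S^*$, and $f_v:=0$ otherwise. Redrawing whether $v\in C$ produces a $v$-neighbor, so $\E[f_v\mid v\in C]\le e^\epsilon\E f_v+\delta$. Summing over $v$,
\[
\E\sum_{v\in C}f_v\le\phi(e^\epsilon+n\delta)\le\frac1{20\alpha}.
\]
So with probability at least $0.9$ we have $\sum_{v\in C}f_v\le1/(2\alpha)$, and then
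\[
d_G(S^*)\le\opt\cdot\sum_{v\in C}f_v\le\frac\opt{2\alpha}.
\]
With positive probability both events hold and the algorithm succeeds. Hence $\beta\ge\opt/(2\alpha)\ge\phi n/(10\alpha)\ge\beta_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
For the first assertion, take $\eta=\alpha-k$ in Theorem~\ref{thm:ub} and $\eta=k+1-\alpha$ in Theorem~\ref{thm:lb}. Under joint node-DP, the side conditions of part (a) hold for large $n$, because $n\epsilon^2\ge n^{0.02}$. Under node-DP, use part (c) when $ne^{-\epsilon}\ge n^{1/(k+1)}$, and part (a) otherwise.

For the second assertion, Theorem~\ref{thm:ub} with $k=\lceil\ln n/\ln\ln n\rceil$ and $\eta=1$ gives polylogarithmic error. Conversely, fix a constant $C\ge1$, and take $\eta=1$ and $k+1=\lfloor\ln n/((C+20)\ln\ln n)\rfloor$. Then $\gamma=\Omega(\ln^{-2}n)$ and $\lambda^2=O(\ln n)$. So in Theorem~\ref{thm:lb}(a) we have $\beta_0=\Omega(\ln^{C+5}n)$, and the side conditions hold for large $n$. Ratio $k$ is therefore impossible with additive error $\ln^Cn$.
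\end{proof}

\end{document}
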